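# Content Exploration Without a Creator Model: The Exact Cost of an Unmeasured Supply Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Content platforms set exploration budgets from viewer signals, although the views they deliver also change how much creators post. Shen et al. (2026) show that this omitted response can carry most of a view's marginal value, and they recommend importing it from offline experiments. We ask how much of the *total* value a budget rule can secure without ever learning the response.

Each creator has an unknown concave response, delivery adapts to early performance, and capacity is fixed. Maximizing the viewer value of the current pool can then lose almost everything. A different rule, with the same inputs, always secures a fraction $\alpha_L$ of the best steady-state value, where
$$\alpha_L(1+\ln L)-\ln(1-\alpha_L)=1$$
and $L$ bounds the expected total views produced by one exploration view. At $L=1$ this fraction is one minus the omega constant, $0.4328\ldots$. It does not depend on the number of creators or on their posting multipliers. No deterministic rule with these inputs guarantees more, even if it is given an accurate estimate of the pool-average response. The optimal rule combines a creator-specific floor with a performance gate. A paced version attains the same fraction along trajectories, up to an $O(T^{-1/2})$ term after $T$ periods.

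## 1 Introduction

A new video has no history, so platforms give it a budget of exploration views. Early performance decides whether delivery continues. The views also reach the creator, who may respond by posting again.

Shen et al. [1] measure this response and model it as a supply loop. If one post induces $\mathcal R$ further posts, supply is amplified by $1/(1-\mathcal R)$. The cold-start budget objectives they review leave the loop out, and in their worked illustration the omitted terms reach 95% of a view's marginal value. The response arrives too late to inform delivery, so they propose estimating it offline.

This leaves an allocation problem. Their experiments identify an aggregate response, while an allocator must choose among creators whose responses differ. A creator who posts little today might, with slightly more exposure, supply most of the platform's valuable content. It is not clear that any rule can protect against this without knowing who that creator is.

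We determine the best possible protection. The idea is to price views and then treat each creator at least as well as any policy that would be profitable at that price, whatever her response. This costs views, and the main work is to show that the cost is bounded. We make three contributions.

1. **A certificate from one steady state.** Viewer-side data bound the value that a fully informed planner could reach. The bound is sharp up to one creator's contribution (Theorem 1).
2. **The exact guarantee.** The best guarantee available without the creator response is $\alpha_L$ (Theorem 2). An estimate of the pool-average response does not raise it. Knowing the shape of each response raises it to $1/2$ (§4.3).
3. **An implementation.** The rule adds a concave creator term, computed from viewer data alone, to the usual objective. A paced version needs no convergence assumption (§5).

## 2 Related Work

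**Allocation with Creator Feedback.** Mladenov et al. [2] show that myopic matching can drive valuable providers away. Huttenlocher et al. [3] prove that its long-run ratio to the optimum can be zero, and give algorithms for known participation thresholds. Wang et al. [4] derive optimal traffic allocation for a specified growth model. These remedies take creator behavior as an input. Zhu et al. [5] instead learn from repeated interaction with creators. Our rule neither receives nor estimates the response.

**Guarantees without a Behavioral Model.** Carroll [6] shows that linear contracts are worst-case optimal under an unknown technology. Closest in spirit, Bergemann et al. [7] obtain optimal ratio guarantees in procurement with unknown costs by sharing the buyer's utility with the seller. Those principals pay in money. Here the reward is the scarce input itself, it is delivered by a stopping rule, and the induced supply competes for the same capacity.

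**Adjacent Lines.** Our accounting of value as price plus surplus follows factor-two arguments for utility games [8] and autobidding [9]. Goel and Meyerson [10] use majorization to serve all concave objectives at once, with logarithmic losses. Dentcheva and Ruszczyński [11] show that the multipliers of dominance constraints are concave utilities. We also use the lattice comparison of Topkis [12] and price-based pacing [13]. We know of no earlier guarantee, or matching impossibility, for a supply loop with unknown response.

## 3 The Mechanism and Its Information

### 3.1 Budgets as Gates

There are finitely many creators $c$, a capacity of $V>0$ exploration views per period, and a ceiling of $B_{\max}$ per post. Each creator's posts are described by a finite probability space with three ingredients, indexed by the number $b=0,\dots,B_{\max}$ of exploration views delivered.

- The filtration $\mathcal F_b$ records what the platform has seen.
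- $U_b$ is the post's lifetime viewer value if delivery stops at $b$. It is nondecreasing, with $U_0=0$, and need not be observed.
- $Z_b$ is the total number of views credited to the post, organic ones included. It is integer-valued and $\mathcal F_b$-measurable, with $Z_0=0$.

We assume
$$Z_{b+1}-Z_b\ge1,\qquad \mathbb E[Z_{b+1}-Z_b\mid\mathcal F_b]\le L,\tag{1}$$
and call $L\ge1$ the *leverage*. If a view triggers organic take-up with probability at most $q'$, and take-up is credited with $V_{\rm org}$ views, then $L=1+q'V_{\rm org}$. This is the factor by which a marginal view raises total views in [1].

A *gate* is a stopping time $\tau\le B_{\max}$. Gates include floors, escalation and withdrawal. A *policy* $\pi$ is a lottery over gates, drawn independently for each post. Write
$$u_c(\pi)=\mathbb E U_\tau,\qquad x_c(\pi)=\mathbb E\tau,\qquad H_{c,k}(\pi)=\mathbb E\min(Z_\tau,k)\quad(k=1,2,\dots).$$
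We drop the subscript $c$ when the creator is fixed.

### 3.2 The Supply Loop

**Dynamics.** Creator $c$ has a baseline posting rate $\Lambda_{0,c}>0$ and a function $g_c$ giving the further posts induced by a post's views. This function is nonnegative, nondecreasing and concave, with $g_c(0)<1$. We call $(\Lambda_{0,c},g_c)$ her *response*. Her mass of posts evolves as
$$\Lambda_{c,t+1}=\Lambda_{0,c}+\mathcal R_c(\pi_{c,t})\Lambda_{c,t},\qquad \mathcal R_c(\pi)=\mathbb E\,g_c(Z_\tau).\tag{2}$$
This is the recursion of [1], applied creator by creator and post by post. Proposition 1 covers their mean-field version, which applies $g$ to average views. Corpus turnover does not appear because $U$ already counts lifetime value.

**Benchmark.** A *pool* is a vector $\Lambda$ of positive masses. An *allocation* gives each creator a policy, with $\sum_c\Lambda_cx_c(\pi_c)\le V$. Its value is $W=\sum_c\Lambda_cu_c(\pi_c)$. The pair is a *steady state* if (2) leaves $\Lambda$ fixed.

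A *plan* consists of masses $\Lambda_c^*\ge0$ and policies $\pi_c^*$ with
$$\Lambda_c^*\le\Lambda_{0,c}+\mathcal R_c(\pi_c^*)\Lambda_c^*,\qquad\sum_c\Lambda_c^*x_c(\pi_c^*)\le V.$$
Let $\mathrm{OPT}$ be the supremum of $\sum_c\Lambda_c^*u_c(\pi_c^*)$ over plans. It is also the supremum over steady states: slack $e$ in the first inequality is absorbed by a mass $e/(1-g_c(0))$ of unserved posts.

**Definition 1 (Blind rule).** A blind rule maps the capacity, the ceiling, the laws of §3.1 and the current pool to a nonempty set of allocations. It does not see the responses. Its *guarantee* is the infimum of $W/\mathrm{OPT}$ over all markets satisfying (1) with $\mathrm{OPT}>0$, and over all steady states that use one of its allocations.

**The usual objective has guarantee zero.** Take $Z_b=b$, $B_{\max}=M\ge2$ and $V=M+1$. Creator 1 has $U_b=\mathbf 1\{b\ge1\}$, baseline $1/2$ and $g(z)=z/2$. Creator 2 has $U_b=b/M$, baseline $1$ and $g=0$. At the pool $(1,1)$, maximizing $W$ gives their posts $1$ and $M$ views. This is a steady state of value $2$. Two views per post would sustain any mass of creator 1's posts, so $\mathrm{OPT}\ge(M+1)/2$. The failure is of the kind found in [2, 3].

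## 4 Value without Measurement

### 4.1 What One Steady State Certifies

At a price $\mu\ge0$ per exploration view, a policy $\sigma$ is *profitable* if $u(\sigma)>\mu x(\sigma)$. The creator's *surplus* is
$$S(\mu)=\max_\sigma\,\{u(\sigma)-\mu x(\sigma)\}\ge0.$$
Say that $\pi$ *covers* $\sigma$ if $H_k(\pi)\ge H_k(\sigma)$ for every $k$. On a finite range of integers, a nondecreasing concave function is a constant plus a nonnegative combination of the functions $\min(\cdot,k)$. Hence
$$\pi\text{ covers }\sigma\quad\Longrightarrow\quad\mathcal R(\pi)\ge\mathcal R(\sigma)\text{ for every response}.\tag{3}$$
All three notions use viewer-side data only.

**Theorem 1 (Steady-state certificate).** *Fix a pool and an allocation. Call responses consistent if they make the pair a steady state, and put*
$$C(r)=\min_{\mu\ge r}\Big\{\mu V+\sum_c\Lambda_cS_c(\mu)\Big\}.$$

*(i) If every $\pi_c$ covers all policies that are profitable for $c$ at price $r$, then $\mathrm{OPT}\le C(r)$ for all consistent responses.*

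*(ii) If some $\pi_c$ fails to cover a policy $\sigma$, and $r=u_c(\sigma)/x_c(\sigma)$, then some consistent responses give $\mathrm{OPT}\ge C(r)-\Lambda_cS_c(r)$.*

*Proof sketch.* Under coverage, a planner cannot enlarge a creator's supply while serving her profitably. An uncovered policy may sustain unlimited supply, and can then absorb spare capacity at value $r$ per view (Appendix A.1).

The most a platform could be missing is therefore governed by one number, the highest value per view among the policies it fails to cover.

### 4.2 What a Blind Rule Can Guarantee

Let $\alpha=\alpha_L$ be the unique root in $(0,1)$ of
$$\alpha(1+\ln L)-\ln(1-\alpha)=1.\tag{4}$$
At $L=1$, $1-\alpha$ is the omega constant, the solution of $\Omega e^\Omega=1$. For large $L$, $\alpha_L\sim1/\ln L$.

| $L$ | 1 | 1.1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $\alpha_L$ | 0.433 | 0.418 | 0.343 | 0.225 | 0.150 | 0.112 |

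The illustrative parameters of [1] have $1+q'V_{\rm org}=1.1$.

Call $\pi$ *safe at price $\mu$* if it covers every policy profitable at $\mu$ and
$$u(\pi)\ge\alpha\,[\mu x(\pi)+S(\mu)].\tag{5}$$
Coverage calls for generous delivery, while (5) limits waste. The central fact is that both can always be met.

**Lemma 1 (Safe policies exist).** *Every creator has a safe policy at every price.*

*Proof sketch.* Maximize $u-\alpha\mu x$ subject to coverage, and pass to the dual. Turn the multipliers on one at a time, largest $k$ first. Comparing the current optimal gate with a break-even policy, through their minimum and maximum, bounds the shortfall in $H_k$. The bounds integrate to $(1-\alpha)S(\mu)$ (Appendix A.2).

**The safe rule.** Choose one price $\mu$ and a safe policy for each creator, so that spend is at most $V$ and equals $V$ if $\mu>0$.

**Theorem 2 (Exact guarantee).** *Let $L\ge1$.*

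*(i) The safe rule is defined at every pool and has a steady state in every market. Each of its steady states satisfies $W\ge\alpha_L\,\mathrm{OPT}$.*

*(ii) No blind rule has a guarantee above $\alpha_L$.*

*Proof sketch.* Summing (5) and applying Theorem 1(i) gives (i), and existence follows from a connectedness argument (Appendix A.3). For (ii), take many creators who look alike, with post types of widely different frequencies. Exposure given to a rare type is too concentrated to substitute for exposure on a common one. The rule must spend on every type or leave a valuable policy uncovered (Appendix B).

The loop gain appears nowhere in (4). The creator channel can dominate the marginal value of a view while a blind rule still keeps a fixed share of the total.

### 4.3 What an Imported Estimate Adds

**Corollary 1 (The pool average).** *Fix $\delta>0$. Theorem 2(ii) still holds if the rule also receives a curve that lies uniformly within $\delta$ of $\sum_c\Lambda_cg_c/\sum_c\Lambda_c$.*

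In the hard market, the responsive creator is too small a part of the pool to move its average (Appendix B). Knowledge of shape is more useful, even without magnitude.

**Proposition 1 (Known shape).** *Replace the gain in (2) by $\mathcal R_c(\pi)=h_c(\mathbb E\varphi_c(Z_\tau))$. Here $\varphi_c$ is known and nondecreasing, and $h_c$ is unknown, nonnegative, continuous and nondecreasing, with $h_c(\varphi_c(0))<1$. Some rule that sees neither $h_c$ nor $\Lambda_{0,c}$ guarantees $1/2$ for every $L$. This is optimal when $\varphi_c(z)=z$.*

The case $\varphi_c(z)=z$ is the mean-field gain of [1]. The proof is in Appendix C.1.

## 5 Running the Rule

### 5.1 Floor and Gate

**Proposition 2 (Form of a safe policy).** *Let $\mu>0$.*

*(i) Every safe policy gives $Z_\tau\ge k$ almost surely, for each integer $k\le B_{\max}$ with $k<S(\mu)/\mu$.*

*(ii) There is a nondecreasing concave $\hat g$, determined by $\mu$, $L$ and viewer-side data, such that some safe policy is a lottery over gates maximizing*
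$$\mathbb E\,[\,U_\tau-\alpha\mu\tau+\hat g(Z_\tau)\,].$$

*Proof.* (i) Let $\tau^*$ attain $S(\mu)$. The gate $\max(\tau^*,k)$ is profitable and has $H_k=k$. Any policy covering it also has $H_k=k$.

(ii) Take optimal multipliers $\lambda_k$ for the linear program in Appendix A.2, and set $\hat g=\mu\sum_k\lambda_k\min(\cdot,k)$. An optimal lottery is supported on maximizers of the Lagrangian. ∎

The floor is the creator's surplus, converted into views. When $Z_b=b$, view $b$ is charged $\alpha\mu-[\hat g(b)-\hat g(b-1)]$, a bar that rises with delivery. The familiar design of a floor followed by escalation and withdrawal thus attains the optimal guarantee, once it is tuned in this way.

### 5.2 Pacing

Supply may cycle rather than settle. Suppose unspent capacity can be carried forward. Choose $\bar\mu>0$ so that $\alpha\bar\mu$ exceeds every ratio $u_c(\sigma)/x_c(\sigma)$ with $x_c(\sigma)>0$, and fix a step $\kappa>0$. Start from $\mu_0=\bar\mu$ and any pool with $\Lambda_{c,1}\ge\Lambda_{0,c}$. In period $t$, choose $\mu_t\in[0,\bar\mu]$ and policies safe at $\mu_t$ whose total spend $X_t$ satisfies
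$$\mu_t=\max\{0,\ \mu_{t-1}+\kappa(X_t-V)\}.\tag{6}$$
Let $W_t$ be the lifetime value of the posts served in period $t$.

**Theorem 3 (Finite-horizon guarantee).** *Such a choice always exists. For every $T$, $\sum_{t\le T}X_t\le TV$. For every plan with value $W^*$ and multipliers $\Lambda_c^*/\Lambda_{0,c}\le A$,*
$$\frac1T\sum_{t\le T}W_t\ \ge\ \alpha_L\Big(W^*-\kappa AV^2-\frac{\bar\mu^2}{2\kappa T}\Big).$$

*Proof sketch.* The price falls slowly. If the plan's policy for a creator is very profitable now, it has been covered for many periods, and her supply has nearly caught up (Appendix C.2).

The step $\kappa=\bar\mu/(V\sqrt T)$ makes the subtracted terms $(A+\frac12)\bar\mu V/\sqrt T$. Choosing it requires no knowledge of $A$. A large multiplier delays the guarantee but does not lower it.

## 6 Discussion

**Implications for Practice.**

1. **Check coverage.** Theorem 1 bounds what any creator model could add to an existing steady state, before an experiment is run.
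2. **Tie floors to surplus.** A creator whose posts earn their value in few views is cheap to serve, and her extra supply is the most costly to miss.
3. **Measure where the response saturates.** In the worst case, knowing each response's shape helps more than estimating the pool average.

**Limitations.** The results are theoretical. Supply is deterministic, viewer-side laws are known, and value is additive across posts. The gate must see the views credited to a post, and it may decline a post, so a mandatory universal floor is not covered. Theorem 2(ii) concerns the worst steady state over all value functions allowed in §3.1. It does not restrict rules that learn by varying treatment over time, or that keep secret random treatments for individual creators. The best guarantee for the latter class remains open.

## 7 Conclusion

Maximizing the viewer value of the current pool can forfeit nearly all long-run value. The same information suffices to secure the fraction $\alpha_L$, and no larger fraction, for arbitrary concave responses and adaptive gates. The worst-case cost of leaving creators unmeasured grows logarithmically with organic leverage and stays bounded however strong the supply loop is.

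---

**Appendix roadmap.** Appendix A proves the certificate and the guarantee. Appendix B builds the hard market. Appendix C treats known shape and pacing. Throughout, $\theta=1-\alpha$ and
$$\psi(z)=\begin{cases}1/(z+\theta/L),&0\le z\le\alpha/L,\\ \alpha/z,&\alpha/L<z\le\alpha,\\ 0,&z>\alpha.\end{cases}$$
By (4),
$$\int_0^\infty\psi(z)\,dz=\ln(1/\theta)+\alpha\ln L=\theta.\tag{7}$$

## A Proofs of the Guarantee

### A.1 Proof of Theorem 1

(i) Fix a plan and $\mu\ge r$. By the capacity constraint, the plan's value is at most
$$\mu V+\sum_c\Lambda_c^*\,[u_c(\pi_c^*)-\mu x_c(\pi_c^*)].$$
We show that term $c$ is at most $\Lambda_cS_c(\mu)$. This is clear if its bracket is nonpositive. Otherwise $\pi_c^*$ is profitable at $r$, hence covered, and (3) gives
$$\Lambda_c^*(1-\mathcal R_c(\pi_c))\le\Lambda_c^*(1-\mathcal R_c(\pi_c^*))\le\Lambda_{0,c}=\Lambda_c(1-\mathcal R_c(\pi_c)).$$
Since $\Lambda_{0,c}>0$, the factor $1-\mathcal R_c(\pi_c)$ is positive. Thus $\Lambda_c^*\le\Lambda_c$, and the bracket is at most $S_c(\mu)$.

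(ii) Pick $k$ with $H_{c,k}(\sigma)>H_{c,k}(\pi_c)$. In particular $x_c(\sigma)>0$. Set
$$g_c=\frac{\min(\cdot,k)}{H_{c,k}(\sigma)},\qquad\Lambda_{0,c}=\Lambda_c(1-\mathcal R_c(\pi_c))>0.\tag{8}$$
For $d\ne c$, set $g_d=0$ and $\Lambda_{0,d}=\Lambda_d$. These responses are consistent, and $\mathcal R_c(\sigma)=1$.

A plan may therefore give the other creators any policies $\sigma_d$ within capacity, and spend the remainder on $c$ under $\sigma$. Its value is
$$rV+\sum_{d\ne c}\Lambda_d[u_d(\sigma_d)-rx_d(\sigma_d)].$$
By linear programming duality, the maximum of this expression subject to capacity is
$$\min_{\nu\ge0}\Big\{(r+\nu)V+\sum_{d\ne c}\Lambda_dS_d(r+\nu)\Big\}.$$
This is at least $C(r)-\Lambda_cS_c(r)$, because $S_c$ is nonincreasing. ∎

### A.2 Proof of Lemma 1

At $\mu=0$ the gate $\tau=B_{\max}$ is safe. For $\mu>0$, divide $U$ by $\mu$, so that the price is $1$. Write $S=S(1)$. For $k$ up to the largest value of $Z$, let
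$$m_k=\max\{H_k(\sigma):u(\sigma)\ge x(\sigma)\}.$$
It suffices to show that the finite linear program
$$\max_\pi\ \{u(\pi)-\alpha x(\pi):\ H_k(\pi)\ge m_k\text{ for all }k\}$$
has value at least $\alpha S$. The gate $B_{\max}$ is feasible. By duality, we must prove for every $\lambda\ge0$ that
$$\Phi(\lambda)-\sum_k\lambda_km_k\ge\alpha S,\quad\text{where}\quad\Phi(\lambda)=\max_\tau\Big\{u(\tau)-\alpha x(\tau)+\sum_k\lambda_kH_k(\tau)\Big\}.\tag{9}$$

Move from $0$ to $\lambda$ by raising one coordinate at a time, largest index first. Let $\lambda^z$ be the point on this path with coordinate sum $z$, and let $k(z)$ be the coordinate being raised. Then $\lambda^z$ is supported on indices $j\ge k(z)$.

**Claim.** *If $z>0$, $k=k(z)$, and the gate $\tau$ attains $\Phi(\lambda^z)$, then $m_k-H_k(\tau)\le S\psi(z)$.*

*Case $z>\alpha$.* Deliver one more view on the event $\{Z_\tau<k,\ \tau<B_{\max}\}$. The result is a gate, since $Z$ is adapted. On that event, each $\min(Z,j)$ with $j\ge k$ rises by at least one, and $U$ does not fall. The objective gains at least $z-\alpha$ times the event's probability, so the event is null. Hence $H_k(\tau)=H_k(B_{\max})\ge m_k$.

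*Case $z\le\alpha$.* Let $\sigma$ attain $m_k$. Write $\vee$ and $\wedge$ for the maximum and minimum of stopping times, taken for each gate in the lottery $\sigma$. For any process $Y$, define
$$\Delta Y=\mathbb E[Y_{\sigma\vee\tau}-Y_\tau]=\mathbb E[Y_\sigma-Y_{\sigma\wedge\tau}].$$
Write $\Delta x$ when $Y_b=b$, and $\Delta_j$ when $Y_b=\min(Z_b,j)$. Monotonicity gives $\Delta U\ge0$ and
$$m_k-H_k(\tau)\le\Delta_k\le\Delta_j\qquad(j\ge k).$$
The event $\{\tau\le b<\sigma\}$ is known after $b$ views, so (1) gives $\Delta_k\le\Delta Z\le L\,\Delta x$.

The gate $\tau$ is at least as good as $\sigma\vee\tau$ for $\Phi(\lambda^z)$. Therefore
$$\Delta U-\alpha\,\Delta x+z\Delta_k\le0.\tag{10}$$
The quantity $u-x$ is at least $0$ at $\sigma$ and at most $S$ at $\sigma\wedge\tau$. Therefore
$$\Delta x-\Delta U\le S.\tag{11}$$
Adding (10) and (11) gives $\theta\,\Delta x+z\Delta_k\le S$, so $\Delta_k\le S/(z+\theta/L)$. Adding (10) and $\alpha$ times (11) gives $\theta\,\Delta U+z\Delta_k\le\alpha S$, so $\Delta_k\le\alpha S/z$. This proves the claim.

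On each segment of the path, $z\mapsto\Phi(\lambda^z)$ is a maximum of finitely many affine functions. Outside finitely many points, its derivative is $H_{k(z)}(\tau)$ for a maximizing gate $\tau$. Also $\sum_k\lambda_km_k=\int m_{k(z)}\,dz$ and $\Phi(0)\ge S$. Integrating the claim and using (7),
$$\Phi(\lambda)-\sum_k\lambda_km_k\ge S-S\int_0^\infty\psi=\alpha S.$$
This is (9). ∎

### A.3 Proof of Theorem 2(i)

Take $\bar\mu$ as in §5.2. Let $G$ be the set of pairs $(\mu,(\pi_c)_c)$ with $0\le\mu\le\bar\mu$ and every $\pi_c$ safe at $\mu$. At $\mu=\bar\mu$, inequality (5) forces $x_c(\pi_c)=0$ for all $c$.

**Lemma 2 (Clearing).** *Let $F:G\to(-\infty,\infty]$ be continuous, and negative wherever $\mu=\bar\mu$. Then some point of $G$ has $F=0$, or has $\mu=0$ and $F<0$.*

*Proof.* A policy profitable at $\mu$ is profitable at nearby prices, and $S_c$ is continuous. So $G$ is closed, hence compact. Its fibers over $[0,\bar\mu]$ are convex, and they are nonempty by Lemma 1.

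A partition of $G$ into two nonempty compact sets could not split a fiber. It would therefore project to such a partition of $[0,\bar\mu]$, which is impossible. So $G$ is connected.

Take any point with $\mu=0$. If $F\le0$ there, we are done. Otherwise the intermediate value theorem gives a zero. ∎

Applying Lemma 2 to $F=\sum_c\Lambda_cx_c(\pi_c)-V$ shows that the rule is defined at every pool.

For a steady state, apply it to
$$F=\sum_c\frac{\Lambda_{0,c}\,x_c(\pi_c)}{\max\{1-\mathcal R_c(\pi_c),\,0\}}-V.$$
A vanishing numerator implies $\mathcal R_c=g_c(0)<1$. So $0/0$ never occurs, and $F$ is continuous into $(-\infty,\infty]$. At the resulting point $F$ is finite, and $\Lambda_c=\Lambda_{0,c}/(1-\mathcal R_c(\pi_c))$ is a steady state of the rule.

At any steady state of the rule, $\mu\sum_c\Lambda_cx_c(\pi_c)=\mu V$. Summing (5) and using Theorem 1(i),
$$W\ge\alpha\Big[\mu V+\sum_c\Lambda_cS_c(\mu)\Big]\ge\alpha\,C(\mu)\ge\alpha\,\mathrm{OPT}.\qquad∎$$

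## B The Hard Market

We prove Theorem 2(ii) and Corollary 1.

**Parameters.** Fix an integer $J\ge1$ and let $z_j=\alpha(1-j/J)$ for $0\le j\le J$. For $j<J$, put
$$\ell_j=\min(L,\alpha/z_j),\qquad s_j=\alpha-z_j\ell_j.$$
Then $1\le\ell_0\le\dots\le\ell_{J-1}\le L$, $0\le s_j<\alpha$, and $\ell_j/(1-s_j)=\psi(z_j)$. Define
$$I_J=\frac\alpha J\sum_{j<J}\frac{\ell_j}{1-s_j},\qquad v=\frac1J\sum_{j<J}\frac{\ell_j}{(1-s_j)^2}\ge1.$$
By (7), the Riemann sum $I_J$ tends to $\theta$ as $J\to\infty$.

Fix an integer $M>6$, and set $\varepsilon=3/M$ and $V=vM$. Choose positive probabilities $p_0,\dots,p_{J-1}$ such that, with $N_j=\lceil(V+2)/p_j\rceil$ and $k_j=\lceil L\rceil N_j$,
$$k_j\sum_{i>j}p_i\le1\quad\text{for all }j.\tag{12}$$
Taking $p_j$ proportional to $\beta^j$ for small $\beta>0$ achieves this. Let $B_{\max}=\max_jN_j$.

**Posts and pool.** A post has type $j$ with probability $p_j$, and its type is seen at upload. Its value is
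$$U_b=\mathbf 1\{b\ge1\}+s_jb/M.$$
Given the type, the increments of $Z$ are independent, take values in $\{\lfloor\ell_j\rfloor,\lceil\ell_j\rceil\}$, and have mean $\ell_j$. They are revealed as views are delivered, so (1) holds. There are $n$ creators with this law, each of mass $1/n$, where $n\ge S(0)/\varepsilon$.

Take any allocation that the rule selects at this pool. We will find consistent responses under which it does poorly.

**Step 1: the allocation's value.** Let $\bar\pi$ be the equal mixture of the creators' policies. Under $\bar\pi$, put
$$w_j=\frac{\mathbb E[\tau;\ \text{type }j]}{M},\qquad D_j=\sum_{i\le j}\ell_iw_i,\qquad y_j=\frac{D_j}{\ell_j}.$$
Capacity gives $\sum_jw_j\le v$, and hence $y_j\le v$. Substituting $s_j=\alpha-z_j\ell_j$ and summing by parts,
$$W\le1+\sum_js_jw_j\le1+\alpha v-\frac\alpha J\sum_jD_j.\tag{13}$$

**Step 2: uncovered gates.** Apply Wald's identity to the types $i\le j$, and (12) to the rest. This gives
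$$H_{k_j}(\bar\pi)\le MD_j+1.$$
Let $\sigma_j$ deliver $\lceil(My_j+2)/p_j\rceil\le N_j$ views to posts of type $j$, and one view to all others. Posts of type $j$ then have $Z\le k_j$, so
$$H_{k_j}(\sigma_j)\ge\ell_j(My_j+2)\ge MD_j+2.$$
Some creator's policy therefore fails to cover $\sigma_j$. Moreover,
$$u(\sigma_j)\ge1+s_jy_j,\qquad x(\sigma_j)\le My_j+3.$$

**Step 3: the trade-off.** Let $r=\max_ju(\sigma_j)/x(\sigma_j)$ and $\xi=Mr$. For every $j$ we have $\xi(y_j+\varepsilon)\ge1+s_jy_j$, so
$$(\xi-s_j)(y_j+\varepsilon)\ge1-\varepsilon.$$
In particular $\xi>s_j$. By convexity of $1/(\xi-s_j)$ in $\xi$,
$$D_j\ge\frac{(1-\varepsilon)\ell_j}{\xi-s_j}-\varepsilon L\ge(1-\varepsilon)\Big[\frac{\ell_j}{1-s_j}-\frac{(\xi-1)\ell_j}{(1-s_j)^2}\Big]-\varepsilon L.$$
Substituting into (13) gives
$$W\le1-I_J+\alpha\xi v+\varepsilon(I_J+v+L).\tag{14}$$

**Step 4: the benchmark.** Delivering one view to every post shows that $S(\mu)\ge1-\mu$. Since $V\ge M$,
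$$C(r)\ge1+r(V-1)\ge(1-\varepsilon)(1+\xi v).$$
Apply Theorem 1(ii) to the gate $\sigma_j$ that attains $r$. Since $S(r)/n\le\varepsilon$, it yields consistent responses with
$$\mathrm{OPT}\ge(1-2\varepsilon)(1+\xi v).$$
The rule does not see these responses, so the pool and allocation form one of its steady states. By (14),
$$\frac W{\mathrm{OPT}}\le\frac{\max\{\alpha,\,1-I_J\}+\varepsilon(I_J+v+L)}{1-2\varepsilon}.$$
Let $M\to\infty$ and then $J\to\infty$. The right side tends to $\alpha$, which proves Theorem 2(ii). ∎

**Proof of Corollary 1.** Only one creator has a nonzero $g_c$. By (8) and Step 2, that function is at most $\max_jk_j$. Choose also $n\ge\max_jk_j/\delta$, and give the rule the zero curve. Whatever allocation it selects, the responses constructed above have a pool average within $\delta$ of that curve. ∎

## C Known Shape and Pacing

### C.1 Proof of Proposition 1

Fix a creator and a price $\mu$, and write $Q(\pi)=\mathbb E\varphi(Z_\tau)$. Let $\sigma$ maximize $Q$ subject to $u\ge\mu x$. Let $\tau$ attain $S(\mu)$, and put $\pi=\sigma\vee\tau$. Then $Q(\pi)\ge Q(\sigma)$ and $u(\pi)\ge u(\tau)\ge S(\mu)$. Also
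$$(u-\mu x)(\pi)=(u-\mu x)(\sigma)+S(\mu)-(u-\mu x)(\sigma\wedge\tau)\ge0.$$
Hence $u(\pi)\ge\frac12[\mu x(\pi)+S(\mu)]$.

Now let "covers" mean "has at least as large a $Q$", and replace $\alpha$ by $1/2$. Implication (3) holds, and we have just proved Lemma 1. The proofs of Theorems 1(i) and 2(i) then apply unchanged.

For optimality, take $n$ creators of mass $1/n$ with $U_b=\mathbf 1\{b\ge1\}$ and $Z_b=b$. Let $V=M$ and $B_{\max}=M+1$. Every allocation has $W\le1$, and some creator has $x(\pi_c)\le M$. Give her $h_c(z)=z/(M+1)$, give the others $h=0$, and choose the baselines that make the pool steady.

A plan can deliver one view to each post of the others and spend the rest on her, at $M+1$ views per post. Thus
$$\mathrm{OPT}\ge1-\frac1n+\frac{M-1}{M+1},$$
which tends to $2$ as $n,M\to\infty$. ∎

### C.2 Proof of Theorem 3

**Existence and capacity.** Apply Lemma 2 to $F=\mu_{t-1}+\kappa(X-V)-\mu$, where $X$ is spend at the current pool. This gives a solution of (6). By (6),
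$$\kappa(X_t-V)\le\mu_t-\mu_{t-1}.$$
Summing and using $\mu_T\le\mu_0$ proves the capacity claim. The same inequality shows that the price falls by at most $\kappa V$ per period.

**Supply catches up.** Fix a plan, a creator and a period $t$. Write $u^*=u(\pi^*)$ and $x^*=x(\pi^*)$, and let $\Lambda_t$ denote her current mass. We claim
$$\Lambda_tS(\mu_t)\ge\Lambda^*(u^*-\mu_tx^*)-\kappa AV\Lambda^*x^*.\tag{15}$$
This is immediate if $u^*\le\mu_tx^*$. It is also immediate if $\Lambda^*\le\Lambda_0$, since $\Lambda_t\ge\Lambda_0$. Otherwise put
$$d=u^*/x^*-\mu_t>0,\qquad a=\Lambda^*/\Lambda_0\in(1,A],\qquad m=\lceil d/(\kappa V)\rceil.$$
Since $t\kappa V\ge\bar\mu-\mu_t>d$, we have $m\le t$.

In each period $s=t-m+1,\dots,t-1$, the price is below $u^*/x^*$, so $\pi^*$ is covered. By (3) and the definition of a plan, the gain in that period is at least $\mathcal R(\pi^*)\ge1-1/a$. Hence
$$\Lambda^*-\Lambda_{s+1}\le(1-1/a)(\Lambda^*-\Lambda_s).$$
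Starting from $\Lambda_{t-m+1}\ge\Lambda_0$, we obtain
$$\Lambda^*-\Lambda_t\le(1-1/a)^m\Lambda^*\le\frac am\Lambda^*\le\frac{\kappa AV}{d}\Lambda^*.$$
Together with $S(\mu_t)\ge dx^*$, this proves (15).

**Summation.** Sum (15) over creators, and use the plan's capacity constraint and (5). This gives
$$W_t\ge\alpha\,[\,W^*-\kappa AV^2+\mu_t(X_t-V)\,].$$
Whether $\mu_t$ is zero or positive, (6) gives
$$\kappa\,\mu_t(X_t-V)=\mu_t(\mu_t-\mu_{t-1})\ge\tfrac12(\mu_t^2-\mu_{t-1}^2).$$
These terms sum to at least $-\bar\mu^2/2$. Averaging over $t\le T$ completes the proof. ∎
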